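\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{When Is the Bonferroni Threshold Sharp\\ in Tensor Envelope Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\hrule
\begin{abstract}
Tensor envelope regression describes the effect of a covariate on an $r_1\times\cdots\times r_m$ image through a small $u_1\times\cdots\times u_m$ core. We ask how far this reduction allows the threshold of an activation map to be lowered. We study the smallest threshold that controls the familywise error for every envelope of the given dimensions. The errors are Gaussian, the envelope and covariance are known, $m$ is fixed, and the $u_k$ and $\log r_k$ grow proportionally. We give a necessary and sufficient condition for the Bonferroni threshold to be optimal to first order. For equal sides $r$ and equal envelope dimensions $u$, we also find the exact limiting threshold, using known spin glass free energies. For such images in three dimensions, Bonferroni is optimal exactly when $\lim(\log r)/u\le\alpha_c\approx0.728$. The lower bounds hold for all simultaneous bands whose half-widths are a fixed multiple of the standard errors, whichever estimator is at the center.
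\end{abstract}
\hrule

\section{Introduction}

A neuroimaging study usually ends with an activation map. A standardized coefficient is computed at each voxel, and the voxels above a critical threshold are reported. For an image with $V$ voxels, the Bonferroni threshold is asymptotic to $\sqrt{2\log V}$. It is always valid, but it can be conservative when the statistics are strongly dependent (Nichols and Hayasaka, 2003).

Envelope methods create strong dependence. They were introduced by Cook et al.\ (2010) and extended to tensor responses by Li and Zhang (2017). Naji et al.\ (2026) develop a Bayesian tensor envelope model, study its posterior consistency, and use it to draw activation maps. In their analysis, the $92{,}988$ voxel coefficients of a covariate are linear functions of only $200$ core coefficients. One might expect the multiplicity correction to shrink accordingly.

Earlier work offers two kinds of bounds. The first uses only the rank. The maximum of $V$ standardized Gaussian variables of rank $d$ is asymptotically at most $\sqrt{d(1-V^{-2/d})}$, and this is sharp for vector responses (Berk et al., 2013; Zhang, 2017). For tensors, $d=\prod_ku_k$ is much larger than $\log V$ in the regime studied here, so this bound reduces to Bonferroni. The second ignores $V$ and maximizes over all rank-one directions, which gives the injective norm of a Gaussian tensor (Kuriki and Takemura, 2001). Its limit for equal dimensions follows from Dartois and McKenna (2024) and Bates and Sohn (2025). Chen and Mourrat (2026) computed the corresponding free energy on a product of spheres. An activation map leads instead to a maximum over a product of \emph{finite} sets, in which many voxels share a factor.

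This paper studies the smallest threshold that is valid for all envelopes of given dimensions. We assume Gaussian errors and a known envelope and covariance. We let $u_k$ and $\log r_k$ grow proportionally, which is the regime where the two kinds of bounds cross. Our contributions are as follows. First, for every order and every shape, we characterize exactly when Bonferroni is optimal to first order. This never happens for vector responses, but it does happen for every order $m\ge2$. Second, for equal sides and equal envelope dimensions, we find the limiting threshold on both sides of this transition. Third, in these two settings, a uniformly random envelope with isotropic material covariance attains the lower bound, so the bound is not caused by an exceptional envelope. Finally, no other estimator admits a smaller fixed multiple of the standard errors as a simultaneous band.

Section \ref{data} recalls the dimensions of the motivating data, and Section \ref{brief} reviews the model and the results we quote. Section \ref{method} states the main results. Sections \ref{num} and \ref{real} give numerical values, and Section \ref{conc} discusses what remains open. The theorems are proved in the Appendix.

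\section{Data}\label{data}

Naji et al.\ (2026) analyze images of 178 subjects from the Human Connectome Project, reduced to size $41\times54\times42$. They use envelope dimensions $(10,10,2)$ and call a voxel active when its absolute standardized coefficient exceeds $16.7261$. The logarithms of the three sides lie between $3.7$ and $4.0$, so they are comparable to the envelope dimensions. We use only these dimensions and do not reanalyze the images.

\section{Brief Review}\label{brief}

\subsection{Tensor Notation}

A dot denotes the Euclidean inner product of vectors or tensors, $|\cdot|$ the Euclidean norm, and $\times_k$ the mode-$k$ product. The uniform probability measure on a unit sphere is $\sigma$. Throughout, $Z\in\R^{u_1\times\cdots\times u_m}$ has independent $N(0,1)$ entries. For $x=(x_1,\ldots,x_m)$ with unit vectors $x_k\in\R^{u_k}$, put
\[
T(x)=Z\cdot(x_1\otimes\cdots\otimes x_m),\qquad\text{so that}\qquad \E\, T(x)T(x')=\prod_k x_k\cdot x_k'.
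\]
The injective norm is $\|Z\|=\max_xT(x)$.

\subsection{Tensor Envelope}

The model is $Y_i=B\times_{m+1}X_i+\varepsilon_i$ for $i=1,\ldots,n$. The responses lie in $\R^{r_1\times\cdots\times r_m}$, and the fixed $n\times p$ design $X$ has rank $p$. The errors are independent centered Gaussian tensors with covariance $\Sigma_m\otimes\cdots\otimes\Sigma_1$. The envelope assumption is
\[
B=\eta\times_1\Gamma_{11}\cdots\times_m\Gamma_{1m},\qquad
\Sigma_k=\Gamma_{1k}\Omega_{1k}\Gamma_{1k}^T+\Gamma_{0k}\Omega_{0k}\Gamma_{0k}^T,
\]
where $[\Gamma_{1k},\Gamma_{0k}]$ is orthogonal, $\Gamma_{1k}$ has $u_k$ columns, and $\Omega_{1k},\Omega_{0k}$ are positive definite. We write $V=\prod_kr_k$.

\subsection{Spherical Free Energy}

This subsection is needed only for Theorem \ref{t2}. Let $m\ge2$, and let $G$ be the centered Gaussian process on the unit sphere of $\R^u$ with covariance $(x\cdot x')^m$. The limit
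\begin{equation}\label{single}
F(\beta)=\lim_{u\to\infty}\frac1u\E\log\int e^{\beta\sqrt u\,G}\,d\sigma
\end{equation}
exists (Talagrand, 2006; Chen, 2013). Theorems 1 and 2 of Subag (2021) give it in the following form. For $m\ge3$, let $q_c$ be the unique root in $(0,1)$ of
\[
m(1-q)\log(1-q)+mq-(m-1)q^2=0,
\]
and for $m=2$ let $q_c=0$. For $q\in[q_c,1)$, put $\nu(q)=1-q^m-m(1-q)q^{m-1}$ and
\[
E_m=\frac{1+(m-1)(1-q_c)}{\sqrt{m(1-q_c)}},\qquad
\beta(q)=\sqrt{\frac{1-q_c}{m}}\;\frac{q^{1-m/2}}{1-q}.
\]
The function $\beta(q)$ increases from $\beta_c=\beta(q_c)$ to infinity. We have $F(\beta)\le\beta^2/2$, with equality exactly when $\beta\le\beta_c$, and
\begin{equation}\label{tap}
F(\beta)=\beta E_mq^{m/2}+\tfrac12\log(1-q)+\tfrac12\beta^2\nu(q)\qquad\text{at }\beta=\beta(q).
\end{equation}
When $u_1=\cdots=u_m=u$, the process $T$ is a balanced model in the sense of Bates and Sohn (2025). Chen and Mourrat (2026, Section 7) prove that every balanced spherical model has the free energy of its single-species counterpart. For $T$, this says that
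\begin{equation}\label{multi}
\lim_{u\to\infty}\frac1{mu}\E\log\int e^{\beta\sqrt{mu}\,T}\,d\sigma^{\otimes m}=F(\beta),\qquad\beta>0.
\end{equation}

\section{Methodology}\label{method}

\subsection{Reparametrization}

Fix a covariate $j$, write $B_a$ for its coefficient at voxel $a=(a_1,\ldots,a_m)$, and put $v=[(X^TX)^{-1}]_{jj}$. With the envelope known, the envelope estimator $\hat B$ multiplies the least squares estimator by $\Gamma_{1k}\Gamma_{1k}^T$ in each mode. The variance of $\hat B_a$ is
\[
s_a^2=v\prod_k(\Gamma_{1k}\Omega_{1k}\Gamma_{1k}^T)_{a_ka_k}.
\]
Voxels with $s_a=0$ have $B_a=0$ and are omitted. Let $S_k=(x_{k,i})_i$ be the list of nonzero rows of $\Gamma_{1k}\Omega_{1k}^{1/2}$, scaled to unit length, and let $S=S_1\times\cdots\times S_m$. Comparing covariances gives
\begin{equation}\label{field}
\big((\hat B_a-B_a)/s_a\big)_a\overset{d}{=}\big(T(x_{1,a_1},\ldots,x_{m,a_m})\big)_a .
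\end{equation}

Conversely, every list of $r_k$ unit vectors that spans $\R^{u_k}$ arises from an envelope, up to an orthogonal map that leaves the law of $T$ unchanged. Indeed, if the matrix with these rows has singular value decomposition $\Gamma DO^T$, take $\Gamma_{1k}=\Gamma$ and $\Omega_{1k}=D^2$.

\begin{definition}
Fix $\delta\in(0,1)$. The threshold $c(S)$ of an envelope is the $(1-\delta)$ quantile of $M=\max_{x\in S}|T(x)|$. The universal threshold $c^*$ is the supremum of $c(S)$ over all envelopes and covariances with the given $u_k$ and $r_k$.
\end{definition}

By \eqref{field}, the rule $|\hat B_a|/s_a>t$ has familywise error at most $\delta$ for all $\eta$ if and only if $t\ge c(S)$. Necessity follows by taking $\eta=0$. Neither $c(S)$ nor $c^*$ depends on $n$.

\subsection{Prior Distributions and Simultaneous Bands}

Given the covariance parameters, let $\eta$ have a tensor normal prior with mode covariances $\Omega_{11},\ldots,\Omega_{1m},\kappa I_p$. Naji et al.\ (2026) take $\kappa=1$. By conjugacy, the centered posterior of $(B_a/s_a)_a$ is the field \eqref{field} multiplied by $\sqrt{v_\kappa/v}$, where $v_\kappa=[(X^TX+\kappa^{-1}I_p)^{-1}]_{jj}$. Thus $c(S)$ is also the number of posterior standard deviations in a conditional simultaneous credible band. A standard argument shows that changing the center cannot help.

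\begin{proposition}\label{p1}
For every estimator $\tilde B$, even one that knows all covariance parameters, and every $t>0$,
\[
\inf_\eta P_\eta\big(|\tilde B_a-B_a|\le ts_a\text{ for all }a\big)\le P(M\le t).
\]
\end{proposition}

\begin{proof}
By the inequality of Anderson (1955), the posterior probability of this event is at most $P(M\le t\sqrt{v/v_\kappa})$. Average over the data and let $\kappa\to\infty$.
\end{proof}

Lower bounds on $c^*$ therefore also apply to procedures that estimate the envelope.

\subsection{Sharpness of the Bonferroni Threshold}

We keep $m$ and $\delta$ fixed and let a scale parameter $N\to\infty$, with
\begin{equation}\label{regime}
u_k/N\to\lambda_k\in(0,\infty),\qquad(\log r_k)/N\to\alpha_k\in(0,\infty),\qquad k=1,\ldots,m.
\end{equation}
Put $A=\sum_k\alpha_k$ and $J(q)=-\frac12\{\log(1-q)+q\}$, with $J(1)=\infty$. A \emph{uniform envelope} has independent, uniformly distributed bases $\Gamma_{1k}$ and $\Omega_{1k}=I$.

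\begin{theorem}\label{t1}
Let $m\ge1$ and assume \eqref{regime}. If
\begin{equation}\label{crit}
A\prod_{k=1}^mq_k\le\sum_{k=1}^m\min\{\alpha_k,\lambda_kJ(q_k)\}\qquad\text{for all }q\in[0,1]^m,
\end{equation}
then $c^*/\sqrt{2\log V}\to1$, and $c(S)/\sqrt{2\log V}\to1$ in probability for a uniform envelope. If \eqref{crit} fails, then $\limsup c^*/\sqrt{2\log V}<1$.
\end{theorem}

To interpret \eqref{crit}, choose one term in each minimum, and raise $q_k$ to $1$ whenever $\alpha_k$ is chosen. This shows that \eqref{crit} holds if and only if, for every nonempty $K\subseteq\{1,\ldots,m\}$,
\begin{equation}\label{critK}
\max_{q\in[0,1]^K}\Big\{A\prod_{k\in K}q_k-\sum_{k\in K}\lambda_kJ(q_k)\Big\}\le\sum_{k\notin K}\alpha_k .
\end{equation}
Informally, the inequality for $K$ rules out large clusters of exceedances among voxels that share their coordinates outside $K$. Three cases are explicit.

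\emph{Vectors.} For $K=\{k\}$, condition \eqref{critK} reads
\begin{equation}\label{cap}
\alpha_k\le C_k(2A),\qquad\text{where}\quad C_k(h)=\tfrac12\lambda_k\log(1+h/\lambda_k).
\end{equation}
When $m=1$, this always fails, in agreement with Berk et al.\ (2013).

\emph{Matrices.} We have $J(q)\ge q^2/4$ and $J(q)\sim q^2/4$ as $q\to0$. Hence, for $m=2$, Bonferroni is sharp exactly when $2A\le\sqrt{\lambda_1\lambda_2}$ and \eqref{cap} holds for $k=1,2$.

\emph{Equal dimensions.} Let $\lambda_k=1$ and $\alpha_k=\alpha$. Since $m\prod_kq_k\le\sum_kq_k^m$, with equality on the diagonal, \eqref{crit} is equivalent to $\alpha\le\inf_{0<q<1}J(q)/q^m$. This bound is $1/4$ for $m=2$ and approximately $0.728$ for $m=3$.

\subsection{The Threshold Beyond the Transition}

For $\alpha>0$, define $e_m(\alpha)=\inf_{\beta>0}\{\alpha+F(\beta)\}/\beta$.

\begin{theorem}\label{t2}
Let $m\ge2$ and assume \eqref{regime}. Then
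\[
\liminf\frac{c^*}{\sqrt N}\ge\frac1{\sqrt m}\sum_{k=1}^m\sqrt{\lambda_k}\;e_m(\alpha_k/\lambda_k).
\]
If $u_k=u\to\infty$ and $(\log r_k)/u\to\alpha\in(0,\infty)$ for all $k$, the bound is attained:
\[
c^*/\sqrt u\to\sqrt m\,e_m(\alpha).
\]
In this case $c(S)/\sqrt u$ has the same limit in probability for a uniform envelope. Moreover, $e_m(\alpha)=\sqrt{2\alpha}$ for $\alpha\le\alpha_c=\beta_c^2/2$. For $\alpha>\alpha_c$, we have $e_m(\alpha)<\sqrt{2\alpha}$, and the graph of $e_m$ is parametrized by $q\in(q_c,1)$ as
\begin{equation}\label{curve}
\alpha=\tfrac12\beta(q)^2\nu(q)-\tfrac12\log(1-q),\qquad e_m(\alpha)=E_mq^{m/2}+\beta(q)\nu(q).
\end{equation}
\end{theorem}

For square matrices, the limit of $c^*/\sqrt u$ is therefore $2\sqrt\alpha$ when $\alpha\le1/4$, and $2-e^{1/2-2\alpha}$ when $\alpha\ge1/4$. The theorems are proved in Appendices \ref{pf1} and \ref{pf2}.

\section{Numerical Comparison}\label{num}

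Table \ref{tab} evaluates Theorem \ref{t2} for three-dimensional images, where $q_c\approx0.6450$ and $E_3\approx1.6570$. Up to $\alpha_c$, the envelope gives no first-order reduction of the threshold, although the number of voxels is exponential in $u$ and the number of core coefficients is only $u^3$. At the tabulated values beyond $\alpha_c$, the exact threshold lies below both earlier bounds.

\begin{table}[h]
\centering
\caption{Limits of thresholds divided by $\sqrt u$, for $m=3$ and equal dimensions.}\label{tab}
\begin{tabular}{lccccc}\hline
$\alpha=\lim(\log r)/u$&0.5&$\alpha_c$&1&1.5&2\\\hline
Bonferroni and rank bounds&1.73&2.09&2.45&3.00&3.46\\
Injective norm&2.87&2.87&2.87&2.87&2.87\\
Universal threshold $c^*$&1.73&2.09&2.40&2.69&2.80\\\hline
\end{tabular}
\end{table}

\section{Real Data}\label{real}

The dimensions in Section \ref{data} are too small for the limits to serve as critical values, but \eqref{field} gives finite-sample bounds. For $\delta=0.05$,
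\[
3.88\le c^*\le4.63 .
\]
For the upper bound, fix $(a_1,a_2)$. Since $u_3=2$, the maximum of $|T|$ over $a_3$ is at most the length of a standard normal vector in $\R^2$. Hence $P(M>t)\le41\cdot54\,e^{-t^2/2}$.

For the lower bound, let $S_1$ and $S_2$ repeat the ten standard basis vectors, and let $S_3$ consist of the directions at angles $\pi i/42$, $i=1,\ldots,42$. Then $M$ is at least $\cos(\pi/84)$ times the largest of $100$ independent such lengths. So $c^*\ge\cos(\pi/84)\{-2\log(1-0.95^{1/100})\}^{1/2}>3.88$.

The Bonferroni value is $5.01$. Conditionally on the covariance parameters, the threshold $16.7261$ can thus be lowered to $4.63$, while no threshold below $3.88$ works for all envelopes of this size. The sampler of Naji et al.\ (2026) also updates the envelope, so the upper bound does not automatically transfer to their maps.

\section{Conclusion}\label{conc}

A large reduction in the number of parameters need not reduce the multiplicity correction. In the proportional regime \eqref{regime}, a known tensor envelope lowers the universal threshold to first order exactly when \eqref{crit} fails. For equal dimensions, Theorem \ref{t2} gives the size of the gain.

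Two questions remain open. For unequal dimensions that violate \eqref{crit}, we prove a strict gain and a lower bound, but not the exact constant. Also, our upper bounds do not cover an envelope selected with the same coefficient estimates that are then thresholded.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. \emph{Proc.\ FOCS}.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc.\ Amer.\ Math.\ Soc.} 6.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc.\ Natl.\ Acad.\ Sci.} 116.

Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab.\ Theory Related Fields} 174.

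Barbier, J., Macris, N. and Miolane, L. (2017). The layered structure of tensor estimation and its mutual information. \emph{Proc.\ Allerton Conference}.

Bates, E. and Sohn, Y. (2025). Balanced multi-species spin glasses. arXiv:2507.06522.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Ann.\ Statist.} 41.

Chen, H.-B. and Mourrat, J.-C. (2026). Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710.

Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. \emph{Ann.\ H. Lebesgue} 5.

Chen, W.-K. (2013). The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models. \emph{Electron.\ J. Probab.} 18.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statist.\ Sinica} 20.

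Dartois, S. and McKenna, B. (2024). Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement. arXiv:2404.03627.

Kuriki, S. and Takemura, A. (2001). Tail probabilities of the maxima of multilinear forms and their applications. \emph{Ann.\ Statist.} 29.

Li, L. and Zhang, X. (2017). Parsimonious tensor response regression. \emph{J. Amer.\ Statist.\ Assoc.} 112.

Naji, Z., Fuentes, M., Ma, L. and Moradi Rekabdarkolaee, H. (2026). Bayesian tensor regression for neuroimaging data. arXiv:2609.27880.

Nichols, T. and Hayasaka, S. (2003). Controlling the familywise error rate in functional neuroimaging: a comparative review. \emph{Stat.\ Methods Med.\ Res.} 12.

Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. \emph{Proc.\ NeurIPS}.

Panchenko, D. (2007). A note on Talagrand's positivity principle. arXiv:0708.2453.

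Shannon, C. E. (1959). Probability of error for optimal codes in a Gaussian channel. \emph{Bell System Tech.\ J.} 38.

Subag, E. (2021). The free energy of spherical pure $p$-spin models: computation from the TAP approach. arXiv:2101.04352.

Talagrand, M. (2006). Free energy of the spherical mean field model. \emph{Probab.\ Theory Related Fields} 134.

Zhang, K. (2017). Spherical cap packing asymptotics and rank-extreme detection. \emph{IEEE Trans.\ Inform.\ Theory} 63.
\par\endgroup

\appendix
\section{Appendix}

Assume \eqref{regime} throughout, and write $W(S)=\E_Z\max_{x\in S}T(x)$. The maximum is a $1$-Lipschitz function of $Z$. Gaussian concentration and symmetry give $P(M>W(S)+t)\le2e^{-t^2/2}$ and $P(M\le W(S)-t)\le e^{-t^2/2}$. Hence $|c(S)-W(S)|$ is bounded by a constant depending only on $\delta$, and it suffices to study $W(S)$. We always have $W(S)\le\sqrt{2\log V}$.

We call $S$ a \emph{random grid} if each $S_k$ consists of $r_k$ independent uniform unit vectors, independently over $k$. Almost surely these lists span, so they come from an envelope.

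Limits for random grids transfer to uniform envelopes. Write $\Gamma_{1k}=\Xi(\Xi^T\Xi)^{-1/2}$, where $\Xi$ is an $r_k\times u_k$ standard Gaussian matrix. The operator norm of $\Xi^T\Xi/r_k-I$ is $O_P(\sqrt{u_k/r_k})$. So the normalized rows of $\Gamma_{1k}$ and of $\Xi$ differ uniformly by an amount exponentially small in $N$. Since $\E|Z|$ is polynomial in $N$, the two values of $W$ differ by $o_P(1)$.

\subsection{An Interpolation Identity}

We use the adaptive interpolation method of Barbier and Macris (2019), in the form developed by Barbier et al.\ (2019). Mutual information formulas for nonsymmetric tensors are due to Barbier, Macris and Miolane (2017) and Chen, Mourrat and Xia (2022). Our priors include random lists of exponential size, so we give a full proof.

In the \emph{spherical case}, let $\mu_k=\sigma$ on the sphere of $\R^{u_k}$. In the \emph{grid case}, let $\mu_k$ be uniform on the list $S_k$ of a random grid, which is known to the observer. Draw $x^*$ from $\mu=\mu_1\otimes\cdots\otimes\mu_m$. For $\tau\ge0$ and $h\in[0,\infty)^m$, observe
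\begin{equation}\label{plant}
Y=\sqrt{N\tau}\,x_1^*\otimes\cdots\otimes x_m^*+Z,\qquad y_k=\sqrt{Nh_k}\,x_k^*+g_k,\quad k=1,\ldots,m,
\end{equation}
where the $g_k$ are independent standard Gaussian vectors. With $R_k=x_k\cdot x_k^*$, the posterior is proportional to $e^{H}d\mu$, where
\[
H(x)=\sqrt{N\tau}\,T(x)+N\tau\Big(\prod_kR_k-\frac12\Big)+\sum_k\Big\{\sqrt{Nh_k}\,g_k\cdot x_k+Nh_k\Big(R_k-\frac12\Big)\Big\}.
\]
Let $\langle\cdot\rangle$ denote the posterior average, and let $\E$ include the randomness of the grid. Put
\[
\phi=\frac1N\log\int e^H\,d\mu,\qquad f(\tau,h)=\E\phi,\qquad Q_k(\tau,h)=\E\langle R_k\rangle .
\]
The integral is the likelihood ratio of the observations against pure noise. Therefore
\[
f(0,h)=\sum_k\psi_k(h_k),\qquad\psi_k(h_k)=h_k/2-I_k(h_k),
\]
where $NI_k(h_k)$ is the mutual information between $x_k^*$ and $y_k$ given $\mu_k$.

\begin{lemma}\label{l1}
In either case, each $\psi_k$ is convex with derivative in $[0,\frac12]$. Fix $\tau>0$ and a continuous map $\Lambda:[0,1]^m\to[0,\infty)^m$ that is nondecreasing in every argument. There are continuous paths $q:[0,1]\to[0,1]^m$, depending on $N$, such that
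\begin{equation}\label{sum}
f(\tau,0)=\sum_k\psi_k\Big(\int_0^1\Lambda_k(q)\,ds\Big)+\frac12\int_0^1\Big\{\tau\prod_kq_k-\Lambda(q)\cdot q\Big\}ds+o(1).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Derivatives.} Let $x$ be a posterior draw. Jointly with the observations, it has the same law as $x^*$. Hence $\xi_k=y_k\cdot x_k/\sqrt{Nh_k}-1$ has law $N(0,1/(Nh_k))$. Direct differentiation gives
\begin{equation}\label{L}
L_k:=N^{-1}\partial_{h_k}H(x)=(R_k+\xi_k)/2 .
\end{equation}
Thus $\partial_{h_k}f=Q_k/2$, and in the same way $\partial_\tau f=\frac12\E\langle\prod_kR_k\rangle$.

Also, $Q_k=\E|\langle x_k\rangle|^2\in[0,1]$, and $1-Q_k$ is the minimum mean squared error for $x_k^*$. An observation at a smaller $h_l$ can be simulated from one at a larger $h_l$. So $Q_k$ is nondecreasing in every $h_l$. This proves the first assertion.

\textbf{Step 2: Variance.} We show that $\operatorname{Var}\phi=O(1/N)$, uniformly for bounded $(\tau,h)$. In the grid case, exchangeability lets us take $x_k^*$ to be the first point of $S_k$. In both cases $N\phi$ is then a function of independent Gaussian variables and independent uniform points.

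Its squared gradient in the Gaussian variables is at most $N(\tau+\sum_kh_k)$. The norms of its gradients in the uniform points of mode $k$ sum to at most
\[
\sqrt{N\tau}\,\|Z\|+\sqrt{Nh_k}\,|g_k|+2N(\tau+h_k).
\]
Indeed, each point of $S_k$ contributes in proportion to its posterior probability, and $x_k^*$ contributes at most a further $N(\tau+h_k)$. The usual net bound gives $\E\|Z\|^2=O(N)$, so the displayed quantity has second moment $O(N^2)$. The Poincar\'e constant is $1$ for a Gaussian variable and $1/(u_k-1)$ for the sphere. Tensorization gives $\operatorname{Var}(N\phi)=O(N)$.

\textbf{Step 3: Concentration of $R_k$.} For fixed $0<\epsilon<\bar h$, we claim that
\begin{equation}\label{conc1}
\int_\epsilon^{\bar h}\E\langle|R_k-Q_k|\rangle\,dh_k=O(N^{-1/4}),
\end{equation}
uniformly when the other parameters are bounded. Regard $\chi=\phi-|g_k|\sqrt{h_k/N}$ as a function of $h_k$, and put $\bar\chi=\E\chi$. Then
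\[
\chi'=\langle L_k\rangle-\frac{|g_k|}{2\sqrt{Nh_k}},\qquad
\chi''=N\big\langle(L_k-\langle L_k\rangle)^2\big\rangle+\frac{|g_k|-g_k\cdot\langle x_k\rangle}{4\sqrt N\,h_k^{3/2}} .
\]
Both terms of $\chi''$ are nonnegative, and $\bar\chi'$ is uniformly bounded on $[\epsilon/2,\infty)$. Integrating gives
\[
\int_\epsilon^{\bar h}\E\big\langle(L_k-\langle L_k\rangle)^2\big\rangle\,dh_k=O(1/N).
\]
By convexity of $\chi$ and $\bar\chi$, for $\Delta=N^{-1/4}$,
\[
|\chi'-\bar\chi'|(h_k)\le\bar\chi'(h_k+\Delta)-\bar\chi'(h_k-\Delta)+\frac1\Delta\sum_{i=-1}^1|\chi-\bar\chi|(h_k+i\Delta).
\]
The difference of derivatives integrates to $O(\Delta)$. The last term has mean $O(N^{-1/2}/\Delta)$, by Step 2 and $\operatorname{Var}|g_k|\le1$. It follows that $\E|\langle L_k\rangle-\E\langle L_k\rangle|$ integrates to $O(N^{-1/4})$. Combining the two bounds with \eqref{L} proves \eqref{conc1}.

\textbf{Step 4: The path.} The right side of \eqref{sum} is Lipschitz in $\Lambda$ for the supremum norm. By mollification, we may assume that $\Lambda$ is smooth. For $h^0\in[\epsilon,2\epsilon]^m$, solve
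\[
h'(s)=\Lambda(q(s)),\qquad q(s)=Q(\tau(1-s),h(s)),\qquad h(0)=h^0.
\]
For fixed $N$, the vector field is bounded, continuous, and continuously differentiable in $h$. The solution exists on $[0,1]$ and stays in a box $[\epsilon,\bar h]^m$ that does not depend on $N$.

The divergence of the field is $\sum_{k,l}\partial_l\Lambda_k\,\partial_{h_k}Q_l\ge0$. By Liouville's formula, the injective map $h^0\mapsto h(s)$ has Jacobian at least $1$. A change of variables and \eqref{conc1} show that
\[
\sum_k\int_0^1\E\langle|R_k-q_k(s)|\rangle\,ds
\]
tends to zero on average over $h^0$, and hence for some choice of $h^0$. This quantity bounds $\int_0^1|\E\langle\prod_kR_k\rangle-\prod_kq_k|\,ds$. By Step 1,
\[
\frac d{ds}f(\tau(1-s),h(s))=-\frac\tau2\E\Big\langle\prod_kR_k\Big\rangle+\frac12\Lambda(q)\cdot q .
\]
Integrate over $s$. Since $f$ is $\frac12$-Lipschitz in each $h_k$, we obtain \eqref{sum} with error $O(\epsilon)+o(1)$. Finally, let $\epsilon\to0$ slowly.
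\end{proof}

\subsection{Proof of Theorem \ref{t1}}\label{pf1}

Put $\tau=2A$ and $b=\sqrt{2AN}$, so that $\log V=b^2/2+o(N)$. We compare pure noise with noise in which a signal of size $b$ has been planted. Such comparisons are used by Achlioptas and Coja-Oghlan (2008), and at this signal strength by Niles-Weed and Zadik (2020). Steps 1--3 prove the first assertion, and Steps 4--5 prove the second.

\medskip\noindent\textbf{Step 1: One mode of a random grid.} Define $h_k^*$ by $C_k(h_k^*)=\alpha_k$. In both cases of Lemma \ref{l1}, the capacity bound for the Gaussian channel gives
\begin{equation}\label{capbd}
I_k(h)\le\frac{u_k}{2N}\log\Big(1+\frac{Nh}{u_k}\Big)=C_k(h)+o(1),
\end{equation}
uniformly for bounded $h$. We show that, in the grid case, $I_k\to C_k$ uniformly on $[0,h_k^*]$. This is the random coding argument of Shannon (1959).

Fix $h\in(0,h_k^*]$ and $0<\alpha'<C_k(h)$. Split the indices of $S_k$ into blocks of sizes between $e^{\alpha'N}$ and $3e^{\alpha'N}$. Given the block of $x_k^*$, estimate $x_k^*$ by the point of that block with the largest cosine with $y_k$. The cosine for the true point converges in probability to $\rho=\sqrt{h/(h+\lambda_k)}$, and $-\frac12\lambda_k\log(1-\rho^2)=C_k(h)$.

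Every other point is independent of $y_k$. Its cosine exceeds $\rho'\in(0,\rho)$ with probability at most $(1-\rho'^2)^{(u_k-1)/2}$. For $\rho'$ close to $\rho$, a union bound shows that the error probability tends to zero. The block is a function of the true index, so the chain rule and Fano's inequality give $I_k(h)\ge\alpha'-o(1)$. Let $\alpha'\uparrow C_k(h)$. The convergence is uniform because the $I_k$ are $\frac12$-Lipschitz.

\medskip\noindent\textbf{Step 2: The divergence is small under \eqref{crit}.} Put $q_k^*=1-e^{-2\alpha_k/\lambda_k}$. Apply Lemma \ref{l1} in the grid case with
\[
\Lambda_k(q)=\frac{\lambda_k\min(q_k,q_k^*)}{1-\min(q_k,q_k^*)}\in[0,h_k^*].
\]
Jensen's inequality for $\psi_k$, followed by Step 1, gives
\[
f(2A,0)\le\max_{q\in[0,1]^m}\Big\{A\prod_kq_k-\sum_kD_k(q_k)\Big\}+o(1),
\]
where $D_k(q_k)=C_k(\Lambda_k(q))-\frac12(1-q_k)\Lambda_k(q)$. The function $D_k$ equals $\lambda_kJ$ on $[0,q_k^*]$, is affine on $[q_k^*,1]$, and satisfies $D_k(1)=\alpha_k$.

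The expression in braces is therefore affine in each $q_k$ on $[q_k^*,1]$. Moving one coordinate at a time, we find a maximizer with $q_k\in[0,q_k^*]\cup\{1\}$ for all $k$. At such a point, $D_k(q_k)\ge\min\{\alpha_k,\lambda_kJ(q_k)\}$. Hence \eqref{crit} implies $f(2A,0)\le o(1)$.

\medskip\noindent\textbf{Step 3: The lower bound.} Given the grid, let $P_S$ be the law of $Y$ in \eqref{plant}, and let $\mathrm{KL}_S\ge0$ be its Kullback--Leibler divergence from the law of $Z$. By Step 2, $\E\,\mathrm{KL}_S=Nf(2A,0)=o(N)$.

The function $\varphi(Y)=\max_{x\in S}Y\cdot(x_1\otimes\cdots\otimes x_m)$ is $1$-Lipschitz. Its mean under $P_S$ is at least $b$, as is seen by taking $x=x^*$. The entropy inequality and Gaussian concentration give, for every $\theta>0$,
\[
\theta b\le\mathrm{KL}_S+\log\E_Ze^{\theta\varphi(Z)}\le\mathrm{KL}_S+\theta W(S)+\theta^2/2 .
\]
Therefore $b-\sqrt{2\mathrm{KL}_S}\le W(S)\le\sqrt{2\log V}$. So $W(S)/\sqrt{2\log V}\to1$ in probability, which proves the first assertion.

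\medskip\noindent\textbf{Step 4: The divergence in the spherical case.} Fix $\bar q\in[0,1)^m$. Apply Lemma \ref{l1} with $\Lambda_k(q)=2A\prod_{l<k}\bar q_l\prod_{l>k}q_l$. Telescoping gives
\[
\Lambda(q)\cdot(q-\bar q)=2A\Big(\prod_kq_k-\prod_k\bar q_k\Big).
\]
With $h_k=\int_0^1\Lambda_k(q)\,ds\in[0,2A]$, identity \eqref{sum} becomes
\[
f(2A,0)=A\prod_k\bar q_k+\sum_k\Big\{\tfrac12h_k(1-\bar q_k)-I_k(h_k)\Big\}+o(1).
\]
The minimum of $\frac12h(1-\bar q_k)-C_k(h)$ over $h\ge0$ is $-\lambda_kJ(\bar q_k)$. By \eqref{capbd},
\begin{equation}\label{low}
f(2A,0)\ge A\prod_k\bar q_k-\sum_k\lambda_kJ(\bar q_k)-o(1).
\end{equation}

\medskip\noindent\textbf{Step 5: A gain for every envelope.} Suppose that \eqref{critK} fails for some $K$, and call the difference of its two sides $3\epsilon>0$. Put $V'=\prod_{k\notin K}r_k$. For a tensor $Y$ with modes in $K$, define
\[
\ell(Y)=\log\int\exp\Big\{b\,Y\cdot\bigotimes_{k\in K}x_k-\frac{b^2}2\Big\}\,d\sigma^{\otimes K}(x).
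\]
Let $Z'$ be a standard Gaussian tensor with these modes, and let $w$ be any tensor product of unit vectors. By rotation invariance, $\E\ell(Z'+bw)$ equals $Nf(2A,0)$ for the spherical case with modes $K$. By \eqref{low}, it is at least $\log V'+2\epsilon N$ for large $N$. Since $\ell$ is $b$-Lipschitz,
\begin{equation}\label{rare}
P\big(\ell(Z'+bw)\le\log V'+\epsilon N\big)\le e^{-\epsilon^2N/(4A)} .
\end{equation}

Now fix any envelope. For $a'=(a_k)_{k\notin K}$, let $Z^{a'}$ be the contraction of $Z$ with the vectors $x_{k,a_k}$, $k\notin K$. It is a standard Gaussian tensor, so $\E e^{\ell(Z^{a'})}=1$. By Markov's inequality and a union bound, the event
\[
\mathcal G=\{\ell(Z^{a'})\le\log V'+\epsilon N\text{ for all }a'\}
\]
has probability at least $1-e^{-\epsilon N}$. Each $x\in S$ satisfies $T(x)=Z^{a'}\cdot w$ for some $a'$ and $w$. The Gaussian change of measure and \eqref{rare} give
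\[
P(T(x)\ge t,\ \mathcal G)\le e^{-bt}\,\E\big[e^{bT(x)}\mathbf 1_{\mathcal G}\big]\le\exp\Big\{-bt+\frac{b^2}2-\frac{\epsilon^2N}{4A}\Big\}.
\]
Take $t=b\{1-\epsilon^2/(16A^2)\}$ and sum over the at most $V$ voxels. By symmetry,
\[
P(M\ge t)\le2e^{-\epsilon N}+2\exp\{-\epsilon^2N/(8A)+o(N)\},
\]
uniformly over envelopes. Thus $c^*\le t$ for large $N$. \qed

\subsection{Proof of Theorem \ref{t2}}\label{pf2}

\noindent\textbf{Step 1: The function $e_m$.} Put $z=\beta q^{m/2-1}(1-q)$. The partial derivative in $q$ of the right side of \eqref{tap} is
\[
\frac{mE_mz-1-m(m-1)z^2}{2(1-q)}.
\]
It vanishes at $\beta=\beta(q)$, where $z=\sqrt{(1-q_c)/m}$. Hence $F'(\beta(q))=E_mq^{m/2}+\beta(q)\nu(q)$. At $q=q_c$ this equals $\beta_c$, so the convex function $F$ is continuously differentiable.

The function $\beta F'(\beta)-F(\beta)$ equals $\beta^2/2$ for $\beta\le\beta_c$, and it equals the first expression in \eqref{curve} afterwards. It therefore takes every positive value. By convexity, the infimum defining $e_m(\alpha)$ is attained where $\beta F'(\beta)-F(\beta)=\alpha$, and it equals $F'(\beta)$ there. This gives the stated formulas. For $\alpha>\alpha_c$, the choice $\beta=\sqrt{2\alpha}>\beta_c$ shows that $e_m(\alpha)<\sqrt{2\alpha}$. Being concave, $e_m$ is continuous on $(0,\infty)$.

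\medskip\noindent\textbf{Step 2: Separating the modes.} We adapt the comparison of Bates and Sohn (2025), who credit a similar strategy to Issa, to finite grids. Let $G_k$ be independent centered Gaussian processes with covariance $(x_k\cdot x_k')^m$, and let $U(x)=m^{-1/2}\sum_kG_k(x_k)$. We claim that, uniformly over $S$,
\begin{equation}\label{sep}
W(S)\ge\E\max_SU-o(\sqrt N)=\frac1{\sqrt m}\sum_k\E\max_{S_k}G_k-o(\sqrt N).
\end{equation}

We use Talagrand's positivity principle in the form of Panchenko (2007, Theorem 1). For each $\epsilon>0$ there is a constant $d_\epsilon$ with the following property. On the unit sphere of any dimension there is a mixture $\gamma$ of centered Gaussian processes with variances at most $d_\epsilon^2$. For every probability measure $\mu$, two independent draws from the measure proportional to $e^\gamma d\mu$ have inner product at most $-\epsilon$ with probability at most $\epsilon$, on average over $\gamma$.

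Take independent such processes $\gamma_1,\ldots,\gamma_m$, put $\theta=\sqrt{N/\epsilon}$, and define
\[
\Phi(s)=\E\log\sum_{x\in S}\exp\Big\{\theta\sqrt s\,T(x)+\theta\sqrt{1-s}\,U(x)+\sum_k\gamma_k(x_k)\Big\}.
\]
Let $x,x'$ be independent draws with probabilities proportional to the summands, and put $\rho_k=x_k\cdot x_k'$. Since $T$ and $U$ have unit variance, Gaussian integration by parts gives
\[
\Phi'(s)=\frac{\theta^2}2\,\E\Big[\frac1m\sum_k\rho_k^m-\prod_k\rho_k\Big].
\]
The bracket is nonnegative on $[0,1]^m$ and $2$-Lipschitz in each coordinate on $[-1,1]^m$. Apply the positivity principle to the $k$th marginal, conditionally on all processes except $\gamma_k$. This gives $\E\max(-\rho_k,0)\le2\epsilon$, so $\Phi'(s)\ge-2m\epsilon\theta^2=-2mN$. At the endpoints,
\[
\Phi(0)\ge\theta\,\E\max_SU,\qquad\Phi(1)\le\theta W(S)+\log V+d_\epsilon\sum_k\sqrt{2\log r_k}.
\]
Hence $W(S)\ge\E\max_SU-(A+2m+o(1))\sqrt{\epsilon N}$. Letting $\epsilon\to0$ proves \eqref{sep}.

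\medskip\noindent\textbf{Step 3: One mode.} Take $r$ independent uniform points on the sphere of $\R^u$, with $(\log r)/u\to\alpha$. Fix $\alpha'\in(0,\alpha)$ and choose $\beta$ with $\beta F'(\beta)-F(\beta)=\alpha'$. For $\epsilon>0$ with $\alpha'+\beta\epsilon<\alpha$, let
\[
\mathcal A=\{x:|G(x)/\sqrt u-F'(\beta)|\le\epsilon\}.
\]
For $0<\theta<\beta$,
\[
\int_{\mathcal A^c}e^{\beta\sqrt uG}d\sigma\le\sum_{\pm}e^{-u\theta\{\epsilon\pm F'(\beta)\}}\int e^{(\beta\pm\theta)\sqrt uG}d\sigma .
\]
By Gaussian concentration, \eqref{single} also holds in probability without the expectation. Since $F$ is differentiable, for small $\theta$ the right side is exponentially smaller than $e^{uF(\beta)}$, with probability tending to one. So $\mathcal A$ carries almost all of the integral, and
\[
\sigma(\mathcal A)\ge\exp\{-u(\alpha'+\beta\epsilon+o_P(1))\}.
\]
Thus $r\sigma(\mathcal A)\to\infty$ in probability, and with probability tending to one some point falls in $\mathcal A$. The negative part of the maximum of $G$ over the points has bounded mean. Hence the expected maximum is at least $\{e_m(\alpha')-\epsilon-o(1)\}\sqrt u$.

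Let $\epsilon\to0$ and $\alpha'\uparrow\alpha$, and apply the result to each mode. Averaging \eqref{sep} over a random grid gives
\begin{equation}\label{mean}
\liminf\frac{\E W(S)}{\sqrt N}\ge\frac1{\sqrt m}\sum_k\sqrt{\lambda_k}\,e_m(\alpha_k/\lambda_k).
\end{equation}
This proves the lower bound on $c^*$.

\medskip\noindent\textbf{Step 4: The matching upper bound.} Let $u_k=u$ and $(\log r_k)/u\to\alpha$, and fix any $S$. Rotating the lists $S_k$ by independent uniform orthogonal matrices does not change the law of $T$ on $S$. Put $\theta=\beta\sqrt{mu}$. Jensen's inequality over the rotations gives
\[
\theta W(S)\le\E\log\sum_{x\in S}e^{\theta T(x)}\le\log V+\E\log\int e^{\theta T}d\sigma^{\otimes m}.
\]
By \eqref{multi}, $\limsup\,\sup_SW(S)/\sqrt{mu}\le\{\alpha+F(\beta)\}/\beta$ for every $\beta>0$. Together with \eqref{mean}, this shows that $c^*/\sqrt u\to\sqrt m\,e_m(\alpha)$.

For a random grid, $W(S)/\sqrt u$ has a deterministic upper bound with the same limit as its mean. It therefore converges in probability to that limit, and the same holds for a uniform envelope. \qed

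\end{document}
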